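# Minimax Rates for the Variance Components of Semiparametric Hierarchical Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A semiparametric hierarchical model has two variance components: the error variance $\sigma^2(x)$, and the covariance matrix $\mathbf T$ of the random level and the random gradient. We determine how well they can be estimated at a point from $n$ units with $m$ observations each. The design points are independent and $d$-dimensional, with an unknown density bounded above and below. The unit curves have smoothness $s$ in fourth mean, the errors have bounded fourth moments, and the average error variance has smoothness $\beta$. For fixed $m\ge2$, the minimax error for $\sigma^2(x)$ has a plateau: its exact order is $n^{-s/(2s+d)}(\log n)^{(s+d)/(2s+d)}$ for every $s\le\beta<2s$. For fixed $m\ge2$ and $s>1$, the variance of a marginal effect has minimax error of order $n^{-(s-1)/(2s+d)}(\log n)^{(s+d+1)/(2s+d)}$, even if the errors are known to be standard normal. More generally, we give matching bounds for all $n,m\ge2$. The one exception is that our upper bound for $\sigma^2(x)$ uses a known design density when $\beta>2s$, $d>4s$ and $m>n^{2s/d}$ hold together.

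**Keywords** hierarchical models, variance components, marginal effects, minimax lower bound

**MR(2000) Subject Classification** 62G05, 62G20, 62C20

## 1 Introduction

Data collected within schools, patients or animals vary at two levels, and a main purpose of a hierarchical model is to divide the variation between them. The division also matters for quantiles. The spread of the response within a unit depends on the error variance, while the spread of the marginal effects across units depends on the covariance of the random effects.

Tian, Tang and Chan [1] proposed a model in which level 1 is nonparametric and the value and gradient of the unit curve form the outcome at level 2:
$$Y_{ij}=f_i(X_{ij})+\epsilon_{ij},\qquad \big(f_i(x_0),\nabla f_i(x_0)^T\big)^T=W_i\gamma+U_i. \tag{1.1}$$
Here $\mathrm{Cov}(U_i)=\mathbf T$, and the errors have unit-specific variances $\sigma_i^2(X_{ij})$. Under normality, their quantile formula involves both components, which they estimate by an EM-type iteration. Their limit theorems give no rate for either.

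Related questions have been studied for functional data. Cai and Yuan [2] found the minimax rate for the mean curve. Upper bounds for the covariance and for a constant error variance were obtained by smoothing products of observations ([3–4]) or by using close pairs ([5]). Cai and Yuan [6] observed that smooth paths give a covariance with tensor-product smoothness, so that under integrated loss it can be estimated at the univariate rate up to a logarithm. Recent minimax results concern derivatives of the mean ([7]) and eigenfunctions ([8]). We know of no matching bounds for the two components of (1.1).

For a single curve, the effect of a rough mean on variance estimation was determined in [9] for equispaced designs. For a random design with $d=1$, Shen, Gao, Witten and Han [10] found the root mean squared rate
$$m^{-1/(2+d/\beta)}+(m^2)^{-1/(2+d/\beta+d/(2s))}. \tag{1.2}$$
Aronow and Lopatto [11] showed that the multivariate analogue for a constant variance can fail when the design density is rough and unknown.

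The natural guess for hierarchical data is to replace $m$ by $nm$ and $m^2$ by $nm^2$ in (1.2). For fixed $m$, we show that this guess is right when $\beta\ge2s$ and too slow by a power of $n$ when $\beta<2s$. Put $\alpha_r=(s-r)/(2s+d)$. Under Assumptions 1–4 below, the exact rates for fixed $m\ge2$ are as follows.

| Target | Range | Minimax error |
|---|---|---|
| Error variance | $\beta<s$ | $n^{-\beta/(2\beta+d)}$ |
| Error variance | $s\le\beta<2s$ | $n^{-\alpha_0}(\log n)^{1-\alpha_0}$ |
| Error variance | $\beta\ge2s$ | $n^{-1/(2+d/\beta+d/(2s))}$ |
| Variance of the level | $\beta<2s$ | $n^{-\alpha_0}(\log n)^{1-\alpha_0}$ |
| Variance of the level | $\beta\ge2s$ | $n^{-\alpha_0}$ |
| Level–gradient covariance | $s>1$ | $n^{-\alpha_1}$ |
| Covariance of the gradient | $s>1$ | $n^{-\alpha_1}(\log n)^{1-\alpha_1}$ |

Thus extra smoothness of the variance function brings no gain between $s$ and $2s$. The plateau cannot be seen with one curve, because the first term of (1.2) dominates there.

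Our estimators combine Smolyak's truncation of tensor products [12] with the second-order statistics of Robins et al. [13], using empirical Gram matrices as in [14]. The lower bound for $\beta\ge2s$ adapts the idea of hiding variance in a rough mean ([9–10]). The plateau and the logarithms come from a different construction, which correlates each fine scale of the curve with a complementary coarse scale.

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 constructs the least favourable examples, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 The Model and Estimation

Let $\Omega=[0,1]^d$ and fix $x_0\in\Omega$. For $i\le n$ and $j\le m$ we observe $(w_i,X_{ij},Y_{ij})$, where
$$Y_{ij}=f_i(X_{ij})+\epsilon_{ij},\qquad f_i(x)=w_i^T\gamma(x)+u_i(x),\qquad E(u_i(x)\mid w_i)=0. \tag{2.1}$$
Let $\partial_0$ be the identity and $\partial_1,\dots,\partial_d$ the partial derivatives. Their orders are $r_0=0$ and $r_1=\dots=r_d=1$. The targets are
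$$\sigma^2(x_0)=E\sigma_i^2(x_0),\qquad T_{kl}=E\{\partial_ku_i(x_0)\,\partial_lu_i(x_0)\}.$$
We write $\theta_k=\partial_kf(x_0)$ for a generic unit, $P$ for the design distribution, and $N=nm^2$.

**Remark** This is (1.1) with $W_i=I_{d+1}\otimes w_i^T$. We allow $U_i$ to depend on the location. Otherwise its first component would be constant and its gradient part would vanish.

The design points of the first $\lfloor n/2\rfloor$ units serve as a pilot sample, with empirical distribution $\widehat P$. From the other $n'$ units we form
$$S(K)=\frac1{n'm}\sum_{i,j}K(X_{ij})Y_{ij}^2,\qquad V(H)=\frac1{n'm(m-1)}\sum_i\sum_{j\ne j'}H(X_{ij},X_{ij'})Y_{ij}Y_{ij'}.$$

To define the kernels, fix an integer $D_0\ge2s$, with $D_0\ge\beta$ if $\beta$ is finite, and put $D=2D_0$. At level $\mu\ge0$, partition $\Omega$ into dyadic cubes of side $2^{-\mu}$, and let $Q_\mu$ be the cube containing $x_0$. For a cube $Q$, let $\phi_Q$ be the vector of monomials of degree at most $D$, rescaled to $Q$ and zero outside it. Put
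$$G_Q=|Q|^{-1}\int\phi_Q\phi_Q^T\,dP,\qquad \widehat G_Q=|Q|^{-1}\int\phi_Q\phi_Q^T\,d\widehat P.$$
Since the design density is bounded above and below, the eigenvalues of all $G_Q$ lie in a fixed interval $[2\lambda,1/(2\lambda)]$. Call $Q$ *good* if those of $\widehat G_Q$ lie in $[\lambda,1/\lambda]$. Set $\Gamma_Q=\widehat G_Q^{-1}$ for good $Q$, and $\Gamma_Q=0$ otherwise. Define
$$\pi_\mu(z,x)=\sum_{Q\text{ of level }\mu}|Q|^{-1}\phi_Q(z)^T\Gamma_Q\phi_Q(x),\qquad \omega_\mu=\pi_\mu-\pi_{\mu-1},\qquad \pi_{-1}=0.$$
Derivatives of these kernels act on the polynomial piece in $z$.

Let $K_B$ be the analogue of $\pi_B(x_0,\cdot)$ built from the monomials of degree at most $D_0$, with $K_B=0$ if $Q_B$ is not good. Then
$$|K_B|\le C2^{Bd}1_{Q_B},\qquad \int|K_B|\,d\widehat P\le C. \tag{2.2}$$
For a signed measure $\Lambda$ on $Q_B$ and integers $J\ge0$, $A\ge B$, define the *cross* and *strip* kernels
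$$H^\times(x,y)=\sum_{\mu,\nu\le B,\ \mu+\nu\le J}\int\partial_k\omega_\mu(z,x)\,\partial_l\omega_\nu(z,y)\,d\Lambda(z),\qquad H^\|(x,y)=K_B(x)\pi_A(x,y).$$

We estimate $E\theta_k\theta_l$ by $V(H^\times)$, with $\Lambda$ the unit mass at $x_0$. We estimate the error variance by
$$\widehat\sigma^2=S(K_B)-V(H). \tag{2.3}$$
If $\beta<2s$, we take $H=H^\times$ with $k=l=0$ and $d\Lambda=K_B\,d\widehat P$. If $\beta\ge2s$, we take $H=H^\|$. The levels are chosen in the Appendix.

## 3 Asymptotic Results

For $t>0$, the $C^t$ norm of a map into a Banach space bounds its derivatives up to order $\lceil t\rceil-1$, together with the Hölder seminorm of exponent $t-\lceil t\rceil+1$ of the highest ones. Fix $s>0$, $0<\beta\le\infty$ and $M\ge3$.

**Assumption 1** *The units are i.i.d. Each carries $w_i$, $f_i$ and a conditional error distribution. Given the unit, the pairs $(X_{ij},\epsilon_{ij})$ are i.i.d., and $X_{ij}$ has a density $p$, common to all units, with $1/M\le p\le M$. The law of $w_i$ is fixed, with bounded support and nonsingular $\Sigma_w=Ew_iw_i^T$.*

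**Assumption 2** *Given the unit and $X_{ij}=x$, the error has mean zero and variance $\sigma_i^2(x)$. Moreover, $E(\epsilon_{ij}^4\mid X_{ij}=x)\le M^4$.*

**Assumption 3** *The process $f_i$ is jointly measurable, and the map $x\mapsto f_i(x)\in L^4$ has $C^s$ norm at most $M$.*

**Assumption 4** *The function $\sigma^2=E\sigma_i^2$ has $C^\beta$ norm at most $M$. For $\beta=\infty$ this means that it is a constant not exceeding $M$, and we read $1/\beta=0$.*

**Remark** Assumption 3 holds if the pathwise $C^s$ norm has fourth moment at most $M^4$. For Gaussian curves it amounts to mean-square smoothness. Derivatives of $f_i$ are taken in $L^4$. The individual functions $\sigma_i^2$ need not be smooth.

Let $R(\vartheta)$ be the minimax root mean squared error for $\vartheta$ under Assumptions 1–4. The constants $c,C$, and those implied by $\asymp$, do not depend on $n$ or $m$.

In the first three lemmas, $f$ is the curve of a generic unit independent of the pilot sample, and $\|\cdot\|_q$ averages over both. Put
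$$e_\mu=(2^{\mu d}/(nm))^{1/2},\qquad H[f]=\iint H(x,y)f(x)f(y)\,dP(x)\,dP(y).$$
Let $f^\mu$ be the polynomial that equals $\int\pi_\mu(\cdot,x)f(x)\,dP(x)$ on $Q_\mu$. Finally, put
$$v(H)^2=\frac1{nm}\int\Big\{\Big\|\int H(x,\cdot)f\,dP\Big\|_4^2+\Big\|\int H(\cdot,x)f\,dP\Big\|_4^2\Big\}dx+\frac1N\,E\iint H^2\,dx\,dy .$$

**Lemma 1** *If $Z$ depends on the pilot sample and the generic unit, and $\|Z\|_2\le C$, then*
$$\|V(H)-E(Z\mid\widehat P)\|_2\le C\{n^{-1/2}+\|H[f]-Z\|_2+v(H)\}.$$
*If $e_B\le C$ and $g$ is a nonrandom function bounded in $C^t$, $t\le D_0$, then*
$$\Big\|S(K_B)-\int K_B(Ef^2+\sigma^2)\,dP\Big\|_2\le C(n^{-1/2}+e_B),\qquad\Big\|\int K_Bg\,dP-g(x_0)\Big\|_2\le C(2^{-Bt}+e_B).$$
*The term $2^{-Bt}$ is absent for constant $g$.*

**Lemma 2** *Let $r_k\le r_l=r<s$ and $2^{Br}e_B\le C$. Let $\Lambda$ depend only on the pilot sample and have total variation at most $C$. Put $J_*=J+1$ if $r_k=r_l$, and $J_*=1$ otherwise. Then*
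$$\Big\|H^\times[f]-\int\partial_kf^B\,\partial_lf^B\,d\Lambda\Big\|_2+v(H^\times)\le C\Big\{2^{Br}e_B+J_*2^{-(s-r)J}+\big(J_*2^{(d+2r)J}/N\big)^{1/2}\Big\}.$$

**Lemma 3** *If $A\ge B$ and $e_A\le C$, then*
$$\Big\|H^\|[f]-\int K_Bf^2\,dP\Big\|_2+v(H^\|)\le C\Big\{e_B+2^{-2sA}+e_A^2+\big(2^{(A+B)d}/N\big)^{1/2}\Big\}.$$
*If $P$ is known and is used in place of $\widehat P$, both the condition on $e_A$ and the term $e_A^2$ can be dropped.*

The next lemma is the basis of the new lower bounds.

**Lemma 4** *Let $a,b$ map $\Omega$ into a Euclidean space of any finite dimension, with $C^s$ norms at most $C$. Put*
$$\Delta(x,y)=a(x)^Tb(y)+b(x)^Ta(y).$$
*Suppose that $x\mapsto\Delta(x,x)$ has $C^\beta$ norm at most $C$, and that $N\iint\Delta^2\le C$. Then*
$$R(\sigma^2(x_0))\ge c|\Delta(x_0,x_0)|,\qquad R(T_{kl})\ge c\,|(\partial_k\otimes\partial_l)\Delta(x_0,x_0)|\quad(r_k,r_l<s).$$
*These bounds hold for any known $p$, with Gaussian curves and Gaussian errors having a common variance function. If $\Delta(x,x)\equiv0$, the errors can be taken to be standard normal.*

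Define $\Xi_r=N^{-\alpha_r}(\log N)^{1-\alpha_r}$ and
$$\Xi=\begin{cases}\Xi_0,&\beta<2s,\\ N^{-1/(2+d/\beta+d/(2s))},&\beta\ge2s.\end{cases}$$

**Theorem 1** *Let $n,m\ge2$ and*
$$\Psi=n^{-1/2}+(nm)^{-1/(2+d/\beta)}+\Xi.$$
*Under Assumptions 1–4, $R(\sigma^2(x_0))\ge c\Psi$, even if $p$ is known. Conversely, $R(\sigma^2(x_0))\le C\Psi$ if at least one of the following holds: $\beta\le2s$; $d\le4s$; $m\le n^{2s/d}$; or $p$ is known.*

**Theorem 2** *Let $n,m\ge2$. Under Assumptions 1–4, whether $p$ is known or not,*
$$R(T_{00})\asymp n^{-1/2}+(nm)^{-\alpha_0}+\Xi_0\,1(\beta<2s).$$
*If $s>1$ and $1\le k,l\le d$, then*
$$R(T_{0l})\asymp n^{-1/2}+(nm)^{-\alpha_1},\qquad R(T_{kl})\asymp n^{-1/2}+(nm)^{-\alpha_1}+\Xi_1.$$
*The last two rates are unchanged if the errors are known to be i.i.d. standard normal.*

**Remark** The term $\Xi_r$ dominates $(nm)^{-\alpha_r}$ when $m$ is below the order $(\log n)^{(s+d+r)/(s-r)}$. So there is a transition at polylogarithmic unit sizes, which does not occur for the mean curve in [2].

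## 4 Least Favourable Examples

Translate the coordinates so that $x_0=0$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near the origin, and write $\chi_\mu(x)=\chi(2^\mu x)$. Put
$$J=\lceil\log_2(N\log N)/(2s+d)\rceil. \tag{4.1}$$
Then $NJ2^{-(2s+d)J}\asymp1$ and $J2^{-(s-r)J}\asymp\Xi_r$. We may assume that $N$ is large, since otherwise the term $n^{-1/2}$ already gives the lower bounds. We use two elementary facts.

**Lemma 5** (a) *Let $\varphi\in C_c^\infty$ agree near the origin with a polynomial of degree less than $s$. For a finite set $I$ of nonnegative integers, the map $x\mapsto(2^{-\mu s}\varphi(2^\mu x))_{\mu\in I}$ has $C^s$ norm bounded independently of $I$.*

(b) *If $F_\mu\subset\mathbb R^d$ has volume at most $C2^{-\mu d}$, then for every integer $L\ge0$ and all real $t_\mu$,*
$$\iint\Big(\sum_{\mu=0}^Lt_\mu1_{F_\mu}(x)1_{F_{L-\mu}}(y)\Big)^2dx\,dy\le C2^{-Ld}\sum_\mu t_\mu^2 .$$

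**Example I** *The plateau, $\beta<2s$.*

Let $I$ be the set of integers in $[J/2,\min(J,sJ/\beta)]$. The condition $\beta<2s$ ensures that $|I|\asymp J$. For $\mu\in I$, put $\nu=J-\mu\le\mu$ and
$$a_\mu=2^{-\mu s}\chi_\mu,\qquad b_\mu=2^{-\nu s}\chi_\nu.$$
By Lemma 5, $a$ and $b$ are bounded in $C^s$, and $N\iint\Delta^2\le CNJ2^{-(2s+d)J}\le C$. The diagonal is
$$\Delta(x,x)=2^{1-sJ}\sum_{\mu\in I}\chi_\mu(x)\chi_\nu(x).$$
Its $C^\beta$ norm is at most $C2^{-sJ}\sum_{\mu\in I}2^{\mu\beta}\le C$. Finally, $\Delta(0,0)\asymp J2^{-sJ}\asymp\Xi_0$. Lemma 4 gives the lower bound $c\Xi_0$ for both $\sigma^2(x_0)$ and $T_{00}$.

**Example II** *A smooth variance function, $\beta\ge2s$.*

Put $h=\Xi^{1/(2s)}$ and $t=\Xi^{1/\beta}\ge h$. Choose $\rho\in C_c^\infty$ with $\sum_{z\in\mathbb Z^d}\rho(\cdot-z)^2=1$, and set
$$a_z(x)=b_z(x)=\Xi^{1/2}\chi(x/t)\,\rho(x/h-z).$$
Omit the factor $\chi$ if $\beta=\infty$. The supports have bounded overlap, so the derivatives of order $q$ of $a$ have norm at most $C\Xi^{1/2}h^{-q}=Ch^{s-q}$. Hence $a$ is bounded in $C^s$.

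The diagonal $\Delta(x,x)=2\Xi\chi(x/t)^2$ is bounded in $C^\beta$. Also, $|\Delta|\le C\Xi$, and $\Delta$ vanishes on $\Omega^2$ unless $|x|\le Ct$ and $|x-y|\le Ch$. Thus $N\iint\Delta^2\le CN\Xi^2t^dh^d=C$, and Lemma 4 gives $R(\sigma^2(x_0))\ge c\Xi$.

**Example III** *Marginal effects with known errors, $s>1$.*

Fix $k,l\ge1$. For integers $J/2\le\mu\le J$ and $\nu=J-\mu$, put
$$\Delta_\mu(x,y)=2^{-(s-1)J}x_k(y_l-x_l)\chi_\mu(x)\chi_\nu(y),\qquad\Delta(x,y)=\sum_\mu\{\Delta_\mu(x,y)+\Delta_\mu(y,x)\}.$$
The factor $y_l-x_l$ makes $\Delta$ vanish on the diagonal. We have $\Delta_\mu(x,y)=a_\mu(x)b_\mu(y)+a_\mu'(x)b_\mu'(y)$, where
$$a_\mu=2^{-\mu s}(2^\mu x_k)\chi_\mu,\qquad b_\mu=2^{-\nu s}(2^\nu x_l)\chi_\nu,$$
$$a_\mu'=-2^{\nu-\mu}\,2^{-\mu s}(2^{2\mu}x_kx_l)\chi_\mu,\qquad b_\mu'=2^{-\nu s}\chi_\nu .$$
The families $a$, $b$ and $b'$ are bounded in $C^s$ by Lemma 5(a). So is $a'$, because the factors $2^{\nu-\mu}$ are summable.

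Since $|\Delta_\mu|\le C2^{-sJ}$, Lemma 5(b) gives $N\iint\Delta^2\le C$. Each $\mu$ contributes at least $2^{-(s-1)J}$ to $(\partial_k\otimes\partial_l)\Delta(0,0)$. Lemma 4, applied to $(a,a')$ and $(b,b')$, therefore gives $R(T_{kl})\ge c\Xi_1$ with standard normal errors.

**Remark** In Examples I and II, the two models constructed in the proof of Lemma 4 give the same distribution to a single pair $(X_{ij},Y_{ij})$. All their marginal quantile curves coincide. Their within-unit error quantiles $\sigma(x_0)\Phi^{-1}(\tau)$, however, differ by order $\Xi$ for each $\tau\ne1/2$. Hence $\Xi$ is also a lower bound for estimating these quantiles.

## 5 Conclusion

Theorems 1 and 2 give the limits for any estimator of the two variance components in (2.1), including the EM-type procedure of [1]. With bounded units, no entry of $\mathbf T$ can be estimated uniformly at the root-$n$ rate. The same is true of the error variance, even if it is constant. On the other hand, the covariance of the marginal effects costs only a logarithmic factor more than their mean.

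Our estimators use $s$, $\beta$ and $M$, and we have not studied adaptation. The lower bounds concern smoothness in fourth mean, and we do not claim the same logarithmic powers for uniformly bounded pathwise norms. We also leave open the rate for the error variance when $p$ is unknown, $\beta>2s$, $d>4s$ and $m>n^{2s/d}$. In view of [11], it may differ from $\Psi$ there.

## Appendix

We first record some properties of the local fits. Let $\Pi_\mu$ be the $L^2(P)$ projection onto piecewise polynomials of degree at most $D$ at level $\mu$. With $\langle g\rangle_Q=|Q|^{-1}\int\phi_Qg\,dP$, we have $\Pi_\mu g=\phi_Q^TG_Q^{-1}\langle g\rangle_Q$ on $Q$.

Let $\eta_Q$ be the maximum of $|Q|^{-1}|\int_Q\psi\,d(\widehat P-P)|$ over the rescaled monomials $\psi$ of degree at most $3D$. If $Q$ has level $\mu$ and $e_\mu\le C$, Rosenthal's inequality gives $\|\eta_Q\|_4\le Ce_\mu$. Moreover,
$$\|\Gamma_Q-G_Q^{-1}\|\le C\eta_Q,\qquad\|\Gamma_Q-G_Q^{-1}+G_Q^{-1}(\widehat G_Q-G_Q)G_Q^{-1}\|\le C\eta_Q^2. \tag{A1}$$
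For good $Q$ this follows from the resolvent identity. For other $Q$ it holds because $\eta_Q\ge c$.

Let $q$ be the Taylor polynomial of $f$ at $x_0$ of degree $\lceil s\rceil-1$. On $Q_\mu$ we have $\|f(x)-q(x)\|_4\le C2^{-\mu s}$ and $\Pi_\mu q=q$. Minkowski's inequality, (A1), and the independence of $f$ and $\widehat P$ give
$$\Big\|\sup_{Q_\mu}|\partial_k(f^\mu-q)|\Big\|_4\le C2^{\mu r_k}(2^{-\mu s}+e_\mu). \tag{A2}$$
For $k\ge1$ we have also used Markov's inequality for polynomials.

**Proof of Lemma 1** Condition on the pilot sample and the units. The mean of $V(H)$ is then $n'^{-1}\sum_iH[f_i]$. For each unit, the U-statistic with symmetrized kernel has variance at most $4\zeta_1/m+2\zeta_2/(m(m-1))$. Here $\zeta_1$ and $\zeta_2$ are the second moments of the first projection and of the kernel.

The conditional second moment of $Y_{ij}$ at $x$ is $f_i(x)^2+\sigma_i^2(x)$. It has bounded $L^2$ norm and is independent of the pilot sample. By the Cauchy–Schwarz inequality, the expected conditional variance of $V(H)$ is therefore at most $Cv(H)^2$. Next, $n'^{-1}\sum_iH[f_i]$ is within $\|H[f]\|_2/\sqrt{n'}$ of $E(H[f]\mid\widehat P)$ in $L^2$. The first claim follows from the triangle inequality.

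For $S(K_B)$, the same conditioning and (2.2) bound the within-unit variance by $C2^{Bd}/(nm)$ and the between-unit variance by $C/n$.

Finally, the population version of $K_B$ reproduces the value at $x_0$ of every polynomial of degree at most $D_0$. By the argument for (A1), it differs from $K_B$ by at most $C2^{Bd}\eta_{Q_B}$. A Taylor expansion of $g$ gives the last claim. □

**Proof of Lemma 2** Put $g_\mu=f^\mu-f^{\mu-1}$, with $f^{-1}=0$. By (A2),
$$\Big\|\sup_{Q_B}|\partial_kg_\mu|\Big\|_4\le C2^{\mu r_k}(2^{-\mu s}+e_\mu),\qquad\mu\le B. \tag{A3}$$
These bounds have a bounded sum over $\mu\le B$, and the same holds with $l$ in place of $k$.

The difference in the lemma is, up to sign, the sum of $\int\partial_kg_\mu\,\partial_lg_\nu\,d\Lambda$ over $\mu,\nu\le B$ with $\mu+\nu>J$. In the product of the bounds (A3), the terms containing $e_\mu$ or $e_\nu$ sum to at most $C2^{Br}e_B$. The other terms sum to at most
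$$C\sum_{\mu+\nu>J}2^{-\mu(s-r_k)-\nu(s-r_l)}\le CJ_*2^{-(s-r)J}.$$

For $z\in Q_B$ we have $|\partial_k\omega_\mu(z,x)|\le C2^{\mu(d+r_k)}1_{Q_{\mu-1}}(x)$, where $Q_{-1}=\Omega$. Together with (A3), this gives
$$\Big\|\int H^\times(x,\cdot)f\,dP\Big\|_4\le C\sum_{\mu\le B}2^{\mu(d+r)}1_{Q_{\mu-1}}(x).$$
The right side has $L^2(dx)$ norm at most $C2^{B(d/2+r)}$. The other one-sided integral is bounded in the same way.

It remains to bound $\iint(H^\times)^2$. By Lemma 5(b), the terms of $H^\times$ with $\mu+\nu=L$ have a sum whose squared $L^2$ norm is at most
$$C2^{Ld}\sum_{\mu+\nu=L}2^{2\mu r_k+2\nu r_l}\le CJ_*2^{L(d+2r)}.$$
Summing the norms over $L\le J$ gives $\iint(H^\times)^2\le CJ_*2^{J(d+2r)}$. □

**Proof of Lemma 3** Write $K=K_B$. We have $|H^\||\le C2^{(A+B)d}$, and its support has volume at most $2^{-(A+B)d}$. Both one-sided integrals have $L^4$ norm at most $C2^{Bd}1_{Q_B}(x)$. This gives the bound for $v(H^\|)$.

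Let $q_A$ equal a Taylor polynomial of $f$ on each cube of level $A$. The piecewise polynomial $Kq_A$ has degree at most $D$, so it is orthogonal to $f-\Pi_Af$. Hence
$$\int Kf\,(f-\Pi_Af)\,dP=\int K(f-q_A)(f-\Pi_Af)\,dP,$$
which has $L^2$ norm at most $C2^{-2sA}$.

The remaining difference is
$$H^\|[f]-\int Kf\,\Pi_Af\,dP=\sum_{Q\subset Q_B}|Q|\,\langle Kf\rangle_Q^T(\Gamma_Q-G_Q^{-1})\langle f\rangle_Q ,$$
where the cubes $Q$ have level $A$. It vanishes if $P$ is used in place of $\widehat P$.

Otherwise, $2^{-Bd}K$ is a combination of the rescaled monomials on $Q_B$ with bounded coefficients. It therefore suffices to bound the sum when $2^{-Bd}K$ is one fixed monomial. By (A1), the sum equals
$$-\int\Pi_A(Kf)\,\Pi_Af\,d(\widehat P-P)+O\Big(\sum_Q|Q|\,|\langle Kf\rangle_Q|\,|\langle f\rangle_Q|\,\eta_Q^2\Big).$$
Given $f$, the first term is a centred i.i.d. average, so its second moment is at most $C2^{Bd}/(nm)=Ce_B^2$. By independence, the second term has $L^2$ norm at most $C|Q_B|2^{Bd}e_A^2=Ce_A^2$. □

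**Proof of Lemma 4** We use the two-point bound ([15], Theorem 2.2): if two models have Kullback–Leibler divergence at most $C$, the minimax error is at least $c$ times the difference of their targets.

Take $\gamma=0$, with $w_i$ independent of everything else. Let $\xi_i$ be standard normal vectors, and let the errors be Gaussian. Put
$$f_i^\pm=\kappa\,\xi_i^T(a\pm b),\qquad\sigma_\pm^2(x)=1\mp\kappa^2\Delta(x,x).$$
For a small constant $\kappa>0$, both models satisfy Assumptions 1–4, and $\sigma_\pm^2\ge1/2$. The covariance functions of $f_i^+$ and $f_i^-$ differ by $2\kappa^2\Delta$, which gives the required separation of the targets.

Given the design, the responses of a unit are centred Gaussian, with covariance matrices $\Sigma_\pm\ge I/2$. The matrix $F=\Sigma_+-\Sigma_-$ has zero diagonal and off-diagonal entries $2\kappa^2\Delta(X_{ij},X_{ij'})$. The sum of the two divergences between these Gaussian laws is
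$$\tfrac12\mathrm{tr}(F\Sigma_-^{-1}F\Sigma_+^{-1})\le2\,\mathrm{tr}(F^2).$$
Averaging over the design and summing over the units gives a divergence of at most $CN\iint\Delta^2\le C$. □

**Proof of Lemma 5** (a) Put $t=s-\lceil s\rceil+1\in(0,1]$. Derivatives of order less than $s$ are bounded by geometric series. If $t<1$, the squared increments of the highest derivatives are at most
$$C\sum_\mu2^{-2\mu t}\min(1,2^\mu|x-y|)^2\le C|x-y|^{2t}.$$
If $t=1$, the derivatives of order $s$ of the $\mu$-th coordinate are bounded and supported where $|x|\asymp2^{-\mu}$. These annuli have bounded overlap, so the Lipschitz bound follows.

(b) The products indexed by $\mu$ and $\mu'$ intersect in a set of volume at most $C2^{-d(L+|\mu-\mu'|)}$. Expand the square and use $2|t_\mu t_{\mu'}|\le t_\mu^2+t_{\mu'}^2$. □

**Proof of Theorem 1** *Lower bound.* Examples I and II give the term $\Xi$. For the other two terms, take $f_i=0$ and Gaussian errors, with $x_0=0$.

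For the second term, put $\delta=(nm)^{-1/(2+d/\beta)}$ and compare the variance functions $1\pm\kappa\delta\chi(x/\delta^{1/\beta})$, omitting $\chi$ if $\beta=\infty$. The divergence is at most $Cnm\delta^{2+d/\beta}=C$.

For the first term, let $\sigma_i^2\equiv2$ with probability $1/2\pm n^{-1/2}/4$, and $\sigma_i^2\equiv1$ otherwise. The divergence is bounded even if all the $\sigma_i^2$ are revealed.

*Upper bound, $\beta<2s$.* Take $2^B\asymp(nm)^{1/(2\beta+d)}$ and $J$ as in (4.1). Write $K=K_B$ and $Z=\int Kf^2\,dP$. Since $Kq$ is orthogonal to $f-\Pi_Bf$,
$$Z-\int K(\Pi_Bf)^2\,dP=\int K(f-\Pi_Bf)\{(f-q)+(\Pi_Bf-q)\}\,dP.$$
The right side has $L^2$ norm at most $C2^{-2sB}\le C2^{-B\beta}$. By (2.2), (A1) and the definition of $\eta_Q$,
$$\Big|\int K(f^B)^2\,d\widehat P-\int K(\Pi_Bf)^2\,dP\Big|\le C|\langle f\rangle_{Q_B}|^2\eta_{Q_B},$$
and this has $L^2$ norm at most $Ce_B$. Lemma 2 now gives
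$$\|H^\times[f]-Z\|_2+v(H^\times)\le C(2^{-B\beta}+e_B+\Xi_0).$$
Since $E(Z\mid\widehat P)=\int K\,Ef^2\,dP$, Lemma 1 shows that (2.3) has error at most $C\Psi$.

*Upper bound, $\beta\ge2s$.* Put $\delta_0=(nm)^{-2s/(2s+d)}$ if $p$ is unknown, and $\delta_0=0$ otherwise. Let $\delta=\min(1,\Psi+\delta_0)$ and
$$B=\lfloor\beta^{-1}\log_2(1/\delta)\rfloor,\qquad A=\lfloor(2s)^{-1}\log_2(1/\delta)\rfloor\ge B.$$
The definition of $\Psi$ gives $e_B\le\delta$ and $2^{(A+B)d}/N\le\delta^2$. The biases $2^{-2sA}$ and, for finite $\beta$, $2^{-B\beta}$ are at most $C\delta$. If $p$ is unknown, $\delta\ge\delta_0$ also gives $e_A^2\le\delta$. By Lemmas 1 and 3, the error of (2.3) is at most $C\delta$.

It remains to check that $\delta_0\le\Psi$ in the stated cases.

- If $\beta=2s$, then $\delta_0\le(nm)^{-1/(2+d/\beta)}$.
- If $m\le n^{2s/d}$, then $\delta_0\le N^{-2s/(4s+d)}\le\Xi$.
- If $m>n^{2s/d}$ and $d\le4s$, then $\delta_0\le n^{-2s/d}\le n^{-1/2}$. □

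**Proof of Theorem 2** Assume without loss of generality that $r_k\le r_l=r$.

*Lower bound.* Examples I and III give the terms $\Xi_0$ and $\Xi_1$. For the other terms, take $x_0=0$, standard normal errors, and scalar normal $\xi_i$. Put $\ell_0=1$ and $\ell_k(x)=x_k$ for $k\ge1$.

The curves $\kappa\xi_i(\ell_k+\ell_l)$, with $\mathrm{Var}(\xi_i)=1\pm n^{-1/2}/2$, give the term $n^{-1/2}$.

Next let $h=(nm)^{-1/(2s+d)}$ and $\xi_i\sim N(0,1)$, and compare
$$f_i^\pm=\kappa\xi_i\{\ell_k\pm h^{s-r}\ell_l\,\chi(\cdot/h)\}.$$
Even if the $\xi_i$ are revealed, the divergence is at most $Cnmh^{2s+d}=C$. The two values of $T_{kl}$ differ by at least $2\kappa^2h^{s-r}=2\kappa^2(nm)^{-\alpha_r}$.

*Upper bound.* With $c_k=E(w\theta_k)$, model (2.1) gives
$$T_{kl}=E\theta_k\theta_l-c_k^T\Sigma_w^{-1}c_l.$$
Take $2^B\asymp(nm)^{1/(2s+d)}$, so that $e_B\asymp2^{-Bs}$. By (A2),
$$\|\partial_kf^B(x_0)-\theta_k\|_4\le C(nm)^{-\alpha_{r_k}}. \tag{A4}$$

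Estimate $c_k$ by the average of $w_i\,\partial_k\pi_B(x_0,X_{ij})Y_{ij}$ over the non-pilot observations. Its variance given the pilot sample is at most $C\{1/n+2^{B(d+2r_k)}/(nm)\}$, and (A4) bounds its bias. Estimate $\Sigma_w$ by the sample moment. Project these estimates onto fixed compact convex sets that contain the true values and on which $c_k^T\Sigma_w^{-1}c_l$ is Lipschitz. The resulting error for this product is at most $C\{n^{-1/2}+(nm)^{-\alpha_r}\}$.

For $E\theta_k\theta_l$, apply Lemmas 1 and 2 with $Z=\theta_k\theta_l$ and $\Lambda$ the unit mass at $x_0$. In view of (A4), the error of $V(H^\times)$ is at most
$$C\Big\{n^{-1/2}+(nm)^{-\alpha_r}+J_*2^{-(s-r)J}+\big(J_*2^{(d+2r)J}/N\big)^{1/2}\Big\}.$$
If $r_k=r_l$, the choice (4.1) makes the last two terms $O(\Xi_r)$. If $r_k<r_l$, the choice $J=B$ makes them $O((nm)^{-\alpha_r})$.

It remains to remove $\Xi_0$ for $T_{00}$ when $\beta\ge2s$. The function $Ef^2+\sigma^2$ is then bounded in $C^s$. By Lemma 1, $S(K_B)$ estimates its value at $x_0$ with error at most $C\{n^{-1/2}+(nm)^{-\alpha_0}\}$. Subtract the estimator of Theorem 1 tuned to smoothness $2s$, which does not require $p$ to be known. Its error is at most
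$$C\{n^{-1/2}+(nm)^{-2s/(4s+d)}+N^{-\alpha_0}\}\le C\{n^{-1/2}+(nm)^{-\alpha_0}\}.$$
The difference estimates $E\theta_0^2$ at the required rate. □
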